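# Perfect posterior simulation in linear mean time for strongly repulsive point processes observed with low noise

Claude

*Autonomous unpublished manuscript*

## Summary

A repulsive point process in a rectangular window is observed after thinning, Gaussian displacement, censoring and the addition of Poisson ghost points. We show that strong interaction does not prevent efficient perfect simulation of the posterior distribution, provided that errors are rare and the data come from the model. The prior may be any pairwise interaction process whose interaction function is nondecreasing and of finite range. Our algorithm is exact for every data set, and its running time, averaged over the data, is linear in the volume of the window. We require the rates of missed and ghost points per interaction volume to lie below a small constant which depends only on the dimension. For hard core priors these two thresholds are the same at every activity. The displacements must satisfy an explicit bound which decreases with the activity. The method also gives, for positive Markov random fields of range one on a lattice, a noise threshold independent of the interactions.

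*Some key words:* Augmented state space; Bayesian inference; Hard core process; Noise threshold; Perfect simulation; Strauss process.

## 1. Introduction

Point patterns extracted from images contain errors. When tree tops are located in an aerial photograph, a few trees are overlooked, a few detections are spurious, and the remaining positions are slightly wrong. Lund & Rudemo (2000) derived the likelihood for this mechanism. Combined with a prior for the true pattern, it gives a posterior distribution which has to be explored by simulation.

Lund & Thönnes (2000) obtained exact samples from this posterior by dominated coupling from the past (Kendall & Møller, 2000). They found that even their optimized algorithm was too slow for the most strongly repulsive priors of interest. This raises the question whether the difficulty belongs to the algorithm or to the posterior itself.

Later guarantees for perfect simulation do not answer this question. For hard discs of diameter $R$ and activity $\beta$, the results of Anand et al. (2023) and Göbel et al. (2026) give a near-linear sampler of the prior when $\beta\pi R^2$ is below about $7.56$. For lattice fields, criteria such as that of Häggström & Steif (2000) apply to a posterior when the data outweigh the prior at each site. In general this requires an error rate exponentially small in the interaction strength. The contour and polymer samplers of Ferrari et al. (2002) and Blanca et al. (2024) need a known reference state from which all deviations have small weight. Closer to our question, El Alaoui & Montanari (2021) approximate posterior marginals locally on amenable graphs, and Zhang & Gopalakrishnan (2025) show that weak noise on a lattice Gibbs distribution can be approximately undone by local operations. Neither result gives exact samples.

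We prove a threshold theorem. Choose the unit of length so that the interaction range is at most $1/2$. Let $p$ be the detection probability, $\alpha$ the ghost intensity and $\sigma$ the root mean square displacement. Let $\rho$ bound the conditional mean number of true points in a unit cube. There is an $\varepsilon>0$, depending only on the dimension, such that if $p>0$ and

$$
(1-p)\rho\le\varepsilon,\qquad 0<\alpha\le\varepsilon,\qquad
\sigma\le\frac{\varepsilon}{(1+\beta)^2\{\log(2+\beta/\alpha)\}^{1/2}},
\tag{1}
$$

then the posterior can be sampled exactly in linear mean time, for every nondecreasing interaction function. The mean is taken over data from the model. For the hard core process of range $1/2$, the number $\rho$ depends only on the dimension. Thus the activity $\beta(1-p)$ of the unobserved points may be arbitrarily large, and no mixing property of the prior is needed.

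The proof starts from the fact that, given the data, the true errors are themselves a posterior sample (Nishimori, 2001). Hence a posterior sample attributes few errors to typical data, whatever the prior. An exact algorithm cannot assume that its data are typical, so it must certify this. We obtain the certificate by a local search which deliberately rewards errors. Its output bounds the weight of every competing explanation, of any size. A recursive rejection sampler then turns these bounds into an exact sample.

Several ingredients have precedents. Shifted grids and local search are standard in geometric optimization (Hochbaum & Maass, 1985; Mustafa & Ray, 2010). Lemma 4 adapts a cluster argument from decoding theory (Dennis et al., 2002; Kovalev & Pryadko, 2013). The recursion is in the spirit of Anand & Jerrum (2022), and Bernoulli factories were used for point processes by Anand et al. (2023).

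Section 2 specifies the model. Section 3 develops the method for a general sparse random set, and Section 4 applies it to the posterior. Section 5 treats lattice fields and correlations, and discusses the limitations.

## 2. The posterior model

### 2·1 *The prior model*

The window is $A=\prod_{i=1}^d[0,a_i)$ with all $a_i\ge1$. Its nonempty intersections with the cubes $v+[0,1)^d$, $v\in\mathbb Z^d$, are called *cells*. We identify the cells with their indices, which form a set $V$ with $|V|\le2^d|A|$.

With respect to a unit rate Poisson process, the true pattern $X$ has density proportional to

$$
\beta^{n(x)}\prod_{\{\xi,\xi'\}\subset x}H(\|\xi-\xi'\|).
$$

Here $\beta>0$, the function $H:[0,\infty)\to[0,1]$ is nondecreasing, and $H(s)=1$ for $s\ge1/2$. We use two standard facts. The process $X$ can be realised as a subset of a Poisson process of intensity $\beta$ (Kendall & Møller, 2000). By the Georgii–Nguyen–Zessin formula, its product density at $\xi_1,\dots,\xi_n$ is at most $\beta^n\prod_{i<j}H(\|\xi_i-\xi_j\|)$.

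Let $\rho$ be an upper bound for the conditional mean number of points in any cell, given the points outside that cell. One may always take $\rho=\beta$.

For the Strauss process, $H(s)=\gamma$ for $s<1/2$. Divide a cell into $n_d$ parts of diameter less than $1/2$, where for instance $n_2=9$. For the hard core process, $\gamma=0$, we may take $\rho=n_d$. For $0<\gamma<1$, the count $n$ in one part satisfies $\mathbb E(n\gamma^{1-n})\le\beta$ conditionally, by the same formula. Jensen's inequality then allows

$$
\rho=n_d\{1+\log^+\beta/\log(1/\gamma)\}.
$$

Stronger repulsion therefore makes (1) easier to satisfy.

### 2·2 *The degradation model*

Each true point is independently retained with probability $p>0$ and displaced by a vector with the $N(\mu,\Sigma)$ density $k$. It is censored if it leaves $A$. An independent Poisson process of ghosts, of intensity $\alpha>0$, is added to give the observation $Y$. Thus $Y$ is contained in a Poisson process of intensity $\beta+\alpha$.

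We put $\sigma^2=\|\mu\|^2+\operatorname{tr}\Sigma$. We also allow $\sigma=0$, in which case the Gaussian laws below are read as the unit mass at the origin.

### 2·3 *The posterior density*

Given $Y=y=\{y_j\}$, a *state* consists of a finite set of missed points and, for each $j$, either the label 'ghost' or a matched true point $\xi_j\in A$. Put

$$
m=\beta p/\alpha,\qquad q(\xi)=1-p+p\int_{A^c}k(z-\xi)\,dz .
$$

By Lund & Thönnes (2000, Section 2), the posterior is proportional to the measure

$$
w=\prod_{\text{pairs of true points}}H(\|\xi-\xi'\|)
\prod_{\text{missed }\xi}\beta q(\xi)\,d\xi
\prod_{\text{matched }j}m\,k(y_j-\xi_j)\,d\xi_j ,
\tag{2}
$$

where the missed points are unordered.

### 2·4 *The cost of simulation*

Real arithmetic, elementary functions, evaluations of $H$, and uniform or normal variates have unit cost. The algorithm may use finitely many constants determined by the model parameters. The letter $c$ denotes constants depending only on $d$. The letter $C$ denotes constants which may depend on the model parameters, but not on the window or the data.

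An *$a$-coin* is an experiment with success probability $a$, which may be unknown. Huber (2016) proved that, for known $K>1$ and $\epsilon>0$ with $Ka\le1-\epsilon$, a $Ka$-coin can be simulated with at most $9.5K/\epsilon$ tosses of an $a$-coin on average.

Consequently, if $a\ge a_0>0$ with $a_0$ known, an $a_0/(2a)$-coin can be simulated with $O(a_0^{-2})$ tosses. Draw $i\ge0$ with probability $(a_0/2)(1-a_0/2)^i$, and require $i$ consecutive successes of a coin with probability

$$
(1-a)/(1-a_0/2)\le1-a_0/2 .
$$

The overall success probability is $(a_0/2)\sum_i(1-a)^i=a_0/(2a)$.

## 3. Perfect simulation of a sparse random set

### 3·1 *The assumptions*

In this section $V$ is any finite subset of $\mathbb Z^d$. Distinct cells are *adjacent* if their supremum distance is $1$, and *linked* if it is at most $2$. Connectedness and components always refer to links. For $S\subset V$, let $N(S)$ consist of $S$ and the cells adjacent to it, and let $S^+$ consist of $S$ and the cells linked to it. Put $\Delta=5^d$, so that $|S^+|\le\Delta|S|$.

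For any $T\subset V$,

$$
\#\{S:|S|=s,\ \text{every component of }S\text{ meets }T\}\le2^{|T|+\Delta s}.
\tag{3}
$$

Indeed, in site percolation with parameter $1/2$, the union of the open clusters meeting $T$ equals such an $S$ with probability at least $2^{-|T\cup S^+|}$.

A random set $\mathcal D\subset V$ is *$\theta$-sparse* if $\operatorname{pr}(T\subset\mathcal D)\le\theta^{|T|}$ for all $T\subset V$.

We wish to sample a random set $\mathcal D$ given data $Y=y$. Suppose that $y$ determines a known set $B\subset V$ and known numbers $t_v\ge0$. Write $t(S)=\sum_{v\in S}t_v$, and call $D$ *admissible* if $B\subset D\subset V$. Suppose that $y$ also determines real numbers $F_P(D)$, for $P\subset V$ and admissible $D$, which depend on $D$ only through $D\cap P$. For disjoint $P$ and $P'$, let $e_D(P,P')$ count the adjacent pairs in $P\times P'$ with at least one member in $D$.

We assume the following for every $y$, with a fixed $b\ge1$ and $L=\lceil6bd3^d\rceil$.

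**(A1)** We have $F_P(D)=0$ if $P\cap D=\emptyset$, and $|F_{\{v\}}(D)|\le b$. For disjoint $P$ and $P'$,
$$
|F_{P\cup P'}(D)-F_P(D)-F_{P'}(D)|\le b\,e_D(P,P').
$$

**(A2)** Given $y$, the set $\mathcal D$ is admissible, and $\operatorname{pr}(\mathcal D=D\mid y)$ is proportional to a product $\prod_S\zeta(S)$ over the components of $D$, where
$$
0\le\log\zeta(S)-F_{N(S)}(D)\le t(S).
$$

**(A3)** If $P$ lies in a cube of side $L$, a number $\hat F_P(D)$ within $1$ of $F_P(D)$ can be computed deterministically at cost $C$. If $S$ is a component of an admissible set, then at mean cost $Ce^{|S|+t(S)}$ one can compute a number $\hat\zeta(S)$ with
$$
e^{-4|S|-t(S)}\le\zeta(S)/\hat\zeta(S)\le1
$$
and toss a $\zeta(S)/\hat\zeta(S)$-coin.

We extend $\zeta$ and $\hat\zeta$ to disconnected sets by multiplying over components. The last assumption concerns the joint law of $(Y,\mathcal D)$. It is used only for the running time.

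**(A4)** The set $\mathcal D$ is $\theta$-sparse, and $\mathbb E\,e^{\lambda t(T)}\le2^{|T|}$ for all $T\subset V$.

The values of $\theta$ and $\lambda$ that we need will not depend on $b$.

For $S\subset V$, consider the $L$ diagonal shifts of the grid of cubes of side $L$. An adjacent pair is separated by at most $d$ of these grids. Choose the grid that minimizes the number $\chi(S)$ of separated adjacent pairs with a member in $S$. Then

$$
b\chi(S)\le bd3^d|S|/L\le|S|/6 .
\tag{4}
$$

The intersections $P_i$ of $N(S)$ with the cubes of this grid are the *pieces* of $S$. If $D\cap N(S)\subset S$, repeated use of (A1) gives

$$
\Big|F_{N(S)}(D)-\sum_iF_{P_i}(D)\Big|\le b\chi(S).
\tag{5}
$$

### 3·2 *The reference set*

Let $\tau$ be a large constant, to be fixed in Lemma 3, and put $\Phi(D)=F_V(D)+\tau|D|$. Write $e_D(P)=e_D(P,V\setminus P)$.

Start with $D^*=V$. Suppose that there are a set $P$ lying in a cube of side $L$ and an admissible $D'$, equal to $D^*$ outside $P$, such that

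$$
\hat F_P(D')-\hat F_P(D^*)+\tau(|D'|-|D^*|)\ge b\{e_{D'}(P)+e_{D^*}(P)\}+3 .
\tag{6}
$$

Then replace $D^*$ by $D'$. Continue until no such move exists.

By (A1), each move increases $\Phi$ by at least $1$, and $|\Phi|\le C|V|$. The test (6) involves $D^*$ only on $N(P)$, so a move makes it necessary to repeat only boundedly many tests. The search therefore costs at most $C|V|$ for every $y$. From now on $D^*$ is its output. Define the *load* of a cell by

$$
\ell_v=t_v+2\tau\,\mathbb I_{[v\in D^*]},
$$

and write $\ell(S)=\sum_{v\in S}\ell_v$.

**Lemma 1.** *If $D$ is admissible and $S$ is a union of components of $D\cup D^*$, then*

$$
\log\frac{\zeta(D\cap S)}{\zeta(D^*\cap S)}
\le\tau(|D^*\cap S|-|D\cap S|)+6|S|+t(S)
\le-(\tau-6)|S|+\ell(S).
$$

*Proof.* We may replace $D$ by $D^*$ outside $S$. Every cell of $D\cup D^*$ within distance $2$ of $S$ belongs to $S$. Hence $e_D(N(S))=e_{D^*}(N(S))=0$, and (A1) gives

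$$
F_V(D)-F_V(D^*)=F_{N(S)}(D)-F_{N(S)}(D^*).
$$

Let $D_i$ agree with $D$ on the piece $P_i$ and with $D^*$ elsewhere. Since (6) fails,

$$
F_{P_i}(D)-F_{P_i}(D^*)+\tau(|D_i|-|D^*|)\le b\{e_{D_i}(P_i)+e_{D^*}(P_i)\}+5 .
$$

The left side vanishes unless $P_i$ meets $S$, which happens for at most $|S|$ pieces. Every pair counted on the right has a member in $S$ and is separated by the grid, and it is counted for at most two pieces. Summing, and applying (5) to both $D$ and $D^*$, we obtain

$$
\Phi(D)-\Phi(D^*)\le6b\chi(S)+5|S|\le6|S|.
$$

By (A1), $F_V(D)$ is the sum of $F_{N(S')}(D)$ over the components $S'$ of $D$, and likewise for $D^*$. The first inequality now follows from (A2). The second follows from $|D\cap S|\ge|S|-|D^*\cap S|$. □

### 3·3 *Deviations from the reference set*

Let $S$ be nonempty, connected and not linked to $D^*\setminus S$. A *pattern* on $S$ is a set $G$ such that

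$$
B\cap S\subset G\subset S,\qquad G\cup(D^*\cap S)=S,\qquad G\ne D^*\cap S .
$$

Its weight is $\zeta(G)/\zeta(D^*\cap S)$. Let $z(S)$ be the sum of these weights, and put $z(S)=0$ for the other nonempty connected sets. Extend $z$ multiplicatively over components, with $z(\emptyset)=1$.

An admissible $D$ is encoded by the union $\Gamma$ of those components of $D\cup D^*$ on which $D$ and $D^*$ differ, together with the pattern $D\cap S$ on each such component $S$. This encoding is a bijection. By (A2), it suffices to sample $\Gamma$ with probability proportional to $z(\Gamma)$, and then independent patterns with probabilities proportional to their weights. Put

$$
\hat z(\Gamma)=\exp\{-(\tau-16)|\Gamma|+3\ell(\Gamma)\}.
$$

**Lemma 2.** *There is a trial which succeeds with probability $z(\Gamma)/\hat z(\Gamma)$ and, on success, returns patterns with the required law. Its mean cost is at most $Ce^{11|\Gamma|+3\ell(\Gamma)}$.*

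*Proof.* We treat each component $S$ separately and require success on all of them. Fail if $S$ is linked to $D^*\setminus S$. Otherwise choose $G\subset S$ uniformly, and fail unless it is a pattern. Write $S^*=D^*\cap S$ and $a_0=e^{-4|S|-t(S)}$. Toss three coins, with probabilities

$$
\frac{\zeta(G)}{\hat\zeta(G)},\qquad
\frac{a_0\hat\zeta(S^*)}{2\zeta(S^*)},\qquad
\frac{2^{|S|+1}\hat\zeta(G)}{a_0\hat\zeta(S^*)\hat z(S)} .
$$

The first is supplied by (A3), and the second by (A3) and Section 2·4. The third probability is known. It is at most $1$ by Lemma 1, because $\hat\zeta(G)\le\zeta(G)/a_0$, $\hat\zeta(S^*)\ge\zeta(S^*)$, $2^{|S|+1}\le e^{2|S|}$ and $t(S)\le\ell(S)$.

The probability of choosing $G$ and obtaining three successes is $\zeta(G)/\{\zeta(S^*)\hat z(S)\}$, as required. The mean cost for $S$ is at most $Ca_0^{-2}|S|e^{|S|+t(S)}$. Summing over components gives the stated bound. □

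### 3·4 *The recursive sampler*

Some weights $z(S)$ may be exponentially large. We therefore use a recursion in which, along any branch, the load of a cell is incurred at most twice.

For $v\in V$, let $M_v\ge0$ be the least number such that

$$
\ell(U)\le|U|+M_v\qquad\text{for all connected }U\ni v .
\tag{7}
$$

These numbers are computed in Section 3·5. For $W\subset V$ put $\Xi(W)=\sum_{\Gamma\subset W}z(\Gamma)$, and let $\pi_W(\Gamma)=z(\Gamma)/\Xi(W)$ for $\Gamma\subset W$.

For $T\subset W$, the procedure $\mathrm{Draw}(T,W,U)$ is to return the union of those components of a sample from $\pi_W$ which meet $T$, with their patterns. A top-level call has $T=U=\{v\}$, and $v$ remains fixed in its recursive calls. If $T$ is empty the procedure returns $\emptyset$. Otherwise it puts $K=2^{|T|}e^{3|U|+3M_v}$ and repeats the following round until it returns.

1. Explore site percolation on $W$ with parameter $1/(2\Delta)$. Let $\Gamma$ be the union of the open clusters meeting $T$, and let $\nu(\Gamma)$ be the probability of this outcome.
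2. Continue with probability $\hat z(\Gamma)/\{K\nu(\Gamma)\}$.
3. Continue if the trial of Lemma 2 succeeds.
4. Return $\Gamma$ if an independent call $\mathrm{Draw}((\Gamma^+\cap W)\setminus T,\ W\setminus T,\ U\cup\Gamma)$ returns $\emptyset$.

**Lemma 3.** *The constant $\tau$ can be chosen, depending only on $d$, so that for every $y$ a top-level call at $v$ terminates almost surely, has the stated output law, and has mean cost at most $Ce^{12M_v}$.*

*Proof.* In every call, $U\cup\Gamma$ is connected and contains $v$. Hence (7) gives

$$
\ell(\Gamma)\le|U|+|\Gamma|+M_v .
\tag{8}
$$

Since $\nu(\Gamma)\ge(2\Delta)^{-|\Gamma|}2^{-|T|-\Delta|\Gamma|}$, the number in step 2 is at most $1$ when $\tau$ is large.

We prove correctness by induction on $|W|$. The call in step 4 returns $\emptyset$ with probability $\Xi(W\setminus(T\cup\Gamma^+))/\Xi(W\setminus T)$. A round therefore returns $\Gamma$ with probability

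$$
\frac{z(\Gamma)\,\Xi(W\setminus(T\cup\Gamma^+))}{K\,\Xi(W\setminus T)} .
$$

The numerators are proportional to the required law, and their sum is $\Xi(W)\ge\Xi(W\setminus T)$. This proves correctness, and shows that the mean number of rounds is at most $K$. By Wald's identity, a given $\Gamma$ reaches step 3 at most $\hat z(\Gamma)$ times on average.

Consider a call whose ancestors proposed the nonempty sets $\Gamma_0,\dots,\Gamma_{n-1}$. We call this sequence its history and put $g=\sum_i|\Gamma_i|$. Then $|U|\le1+g$ and $|T|\le1+\Delta g$. The percolation is subcritical, so step 1 has mean cost $c|T|$. By Lemma 2, (3) and (8), the mean cost of the call, excluding its recursive calls, is at most

$$
cK|T|+Ce^{6|U|+6M_v}\sum_{s\ge0}2^{|T|+\Delta s}e^{-(\tau-33)s}\le Ce^{c_1g+6M_v}
$$

for large $\tau$. Here $c_1$ depends on $d$ but not on $\tau$.

The successive first arguments $T_0,T_1,\dots$ along a history are disjoint, and $\Gamma_i\subset T_i\cup T_{i+1}$. Each cell thus belongs to at most two of the $\Gamma_i$. The mean number of calls with the given history is therefore at most

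$$
\prod_i\hat z(\Gamma_i)\le e^{-(\tau-16)g+6\ell(U)}\le e^{-(\tau-22)g+6+6M_v}.
$$

There are at most $2^g$ choices of the sizes $|\Gamma_i|$. By (3) there are then at most $2^{1+(2\Delta+1)g}$ histories of total size $g$. For large $\tau$ the sum over histories converges and gives the result. □

To sample $\pi_V$, start with $W=V$. Make a top-level call at the first cell $v$ of $W$, record its output $\Gamma$, and remove $\{v\}\cup\Gamma^+$ from $W$. The remaining components have law $\pi_W$ for the new $W$, so we repeat until $W$ is empty.

### 3·5 *Averaging over the data*

Although the search rewards large sets, its output is sparse.

**Lemma 4.** *For every $\theta^*>0$ there are $\theta$ and $\lambda$, depending only on $d$ and $\theta^*$, such that $D^*$ is $\theta^*$-sparse under* (A4).

*Proof.* Fix $S$ with $|S|=s\ge1$. Let $\mathcal A_S$ be the event that $S$ is a union of components of $\mathcal D\cup D^*$.

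Condition on data with $t(S)\le s$, which fixes $D^*$. To each value $D$ of $\mathcal D$ in $\mathcal A_S$ associate the admissible set

$$
D'=(D\setminus S)\cup(D^*\cap S).
$$

This map is at most $2^s$-to-one. By Lemma 1, the conditional probability of $D$ is at most $e^{(\tau+7)s}$ times that of $D'$. At least one of $D$ and $D'$ contains half of $S$. Therefore

$$
\operatorname{pr}(\mathcal A_S\mid y)\le\{1+2^se^{(\tau+7)s}\}\operatorname{pr}(|\mathcal D\cap S|\ge s/2\mid y).
$$

Averaging over the data and using (A4), we obtain

$$
\operatorname{pr}(\mathcal A_S)\le\{1+2^se^{(\tau+7)s}\}2^s\theta^{s/2}+(2e^{-\lambda})^s\le\theta_0^s,
$$

where $\theta_0$ can be made arbitrarily small by the choice of $\theta$ and $\lambda$.

If a nonempty set $T$ is contained in $D^*$, then $\mathcal A_S$ occurs for the union $S$ of the components meeting $T$. By (3), for small $\theta_0$,

$$
\operatorname{pr}(T\subset D^*)\le\sum_{s\ge|T|}(2^{\Delta+1}\theta_0)^s\le(2^{\Delta+2}\theta_0)^{|T|}. \qquad\square
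$$

**Proposition 1.** *Under* (A1)–(A3), *the conditional law of $\mathcal D$ can be sampled exactly for every $y$. There are $\theta$ and $\lambda$, depending only on $d$, such that under* (A4) *the cost, averaged over $Y$, is at most $C|V|$.*

*Proof.* It remains to compute the numbers $M_v$ and to bound $\mathbb E\,e^{12M_v}$.

Call a connected set $U$ *heavy* if $\ell(U)>|U|$. If $|U|\ge2$, removal of a suitable edge at the centroid of a spanning tree splits $U$ into two connected parts, each with at least $|U|/(2\Delta)$ cells. If $U$ is heavy, so is one of the parts.

We can therefore list all heavy sets. Start from the heavy single cells and, for each newly listed $U$, examine its connected supersets with at most $2\Delta|U|$ cells. By (3), this costs at most $e^{c_2|U|}$ for each heavy $U$, where $c_2$ depends only on $d$. The list determines all the $M_v$.

Fix $\lambda'\ge12$ such that $2^{\Delta+1}e^{c_2-\lambda'}\le1/2$. Apply Lemma 4 with $\theta^*=e^{-4\lambda'\tau}$, and increase $\lambda$ if necessary so that $\lambda\ge2\lambda'$. Expanding the product over cells gives

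$$
\mathbb E\,e^{4\lambda'\tau|D^*\cap U|}\le(1+e^{4\lambda'\tau}\theta^*)^{|U|}=2^{|U|}.
$$

The Cauchy–Schwarz inequality and (A4) now yield

$$
\mathbb E\,e^{\lambda'\{\ell(U)-|U|\}}\le(2e^{-\lambda'})^{|U|}.
$$

This bounds both the probability that $U$ is heavy and the mean of $e^{12\{\ell(U)-|U|\}}$ on that event. Sum over the connected sets containing $v$, using (3). It follows that the mean cost of the list is at most $c|V|$ and that $\mathbb E\,e^{12M_v}\le c$. Lemma 3 completes the proof. □

We shall also use the bound

$$
\mathbb E\sum_{S\text{ component of }\mathcal D}e^{5|S|+2t(S)}
\le|V|\sum_{s\ge1}2^{1+\Delta s}e^{5s}(2\theta)^{s/2}\le c|V|,
\tag{9}
$$

which follows from (3), (A4) and the Cauchy–Schwarz inequality. We decrease $\theta$, if necessary, so that this series converges and $2\Delta\theta^{1/2}\le e^{-2}$.

## 4. Perfect simulation of the posterior density

### 4·1 *The augmented state space*

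We augment the posterior state by a set $\mathcal D$ of *flagged* cells. The flags mark the errors, and they also absorb the dependence caused by small displacements. The construction uses constants $\delta\in(0,1/2)$, $r\in(0,1/8]$ and $n_0$, which are fixed in Lemma 7. We assume that $\sigma\le r/2$.

A cell is *crowded* if it contains more than $n_0$ observations. A match is *regular* if $y_j$ is in an uncrowded cell and $\|\xi_j-y_j\|\le r$. Otherwise it is *irregular*. Put

$$
h_{ij}=H\{(\|y_i-y_j\|-2r)_+\},\qquad H_{ij}=H(\|\xi_i-\xi_j\|).
$$

For two regular matches, $h_{ij}\le H_{ij}$.

Let $B$ consist of the crowded cells, the cells with an observation within $r$ of $\partial A$, and the cells with an observation $y_j$ such that $h_{ij}<r$ for some $i\ne j$.

Given the state and the data, the cells are flagged independently. A cell is flagged with certainty if it belongs to $B$, contains a ghost or a missed point, or meets the segment $[y_j,\xi_j]$ of an irregular match. For such a cell put $\phi_v=0$. Any other cell is left unflagged with probability

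$$
\phi_v=(1-\delta)\prod_{j:\,y_j\in v}\ \prod_{i\ne j,\ i\text{ regular}}(h_{ij}/H_{ij})^{1/2}.
$$

The joint posterior weight of a state and a flagged set $D$ is thus

$$
w\prod_{v\notin D}\phi_v\prod_{v\in D}(1-\phi_v).
\tag{10}
$$

Summing over $D$ recovers (2). Each factor $1-\phi_v$ lies in $[\delta,1]$. For two observations in unflagged cells, the pair factors in (10) multiply to the constant $h_{ij}$.

Attach each missed point to the cell containing it, and attach the label or match of $y_j$ to the cell containing $y_j$. For $P\subset V$ and admissible $D$, form (10) using only the cells of $P$ and the variables attached to them, with $B$ and $q$ unchanged. Divide by

$$
(1-\delta)^{|P|}\prod_j\kappa\prod_{i<j}\max(h_{ij},r),
\qquad\kappa=m\int_{\|z\|\le r}k(z)\,dz,
$$

where the products run over the observations in uncrowded cells of $P$. Call the resulting measure $w_{P,D}$. Let $w^0_{P,D}$ be its restriction to states without irregular matches, and let $F_P(D)$ be the logarithm of the mass of $w^0_{P,D}$.

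If $P\cap D=\emptyset$, then $w_{P,D}$ is a probability measure. Under it all observations are matched, with independent displacements drawn from $k$ conditioned on $\|z\|\le r$. We call this the *free law*.

### 4·2 *Factorization*

**Lemma 5.** *The measure $w_{V,D}$ is the product of the measures $w_{N(S),D}$ over the components $S$ of $D$ and the free law outside $N(D)$. There is a constant $b$, independent of $A$ and $y$, such that* (A1) *holds and, for disjoint $P$ and $P'$,*

$$
w^0_{P\cup P',D}\le e^{b\,e_D(P,P')}\;w^0_{P,D}\otimes w^0_{P',D}.
\tag{11}
$$

*Proof.* The segment of an irregular match passes through a chain of adjacent flagged cells, and so stays within one component. A nontrivial pair factor involves cells which are equal or adjacent, if a regular point is placed in the cell of its observation and any other point in the cell containing it. The sets $N(S)$ are disjoint, and an adjacent pair leaving one of them consists of two unflagged cells. The factors across such a pair are the constants $h_{ij}\ge r$, which cancel against the normalization. This proves the first statement.

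Write $e=e_D(P,P')$, and compare $w^0_{P\cup P',D}$ with the product measure. The factors across unflagged pairs again cancel. Each of the remaining $e$ adjacent pairs contributes at most $r^{-n_0^2}$ through the normalization. It changes at most two factors $1-\phi_v$, each by a factor of at most $\delta^{-1}$. All other new factors are at most $1$. This proves (11).

For a lower bound, call a flagged cell *vacant* if it has no missed points and all its observations are ghosts. Making a flagged cell vacant cannot decrease the product of the interaction factors or any $\phi_u$ with $u\notin D$. It alters at most $3^d$ factors $1-\phi_u$. Without interactions and flags, the variables of the cell have total mass at most $e^\beta(1+m)^{n_0}$, and the vacant state has mass $1$. Hence requiring one more flagged cell to be vacant reduces the mass of any of the measures $w^0$ by a factor of at most

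$$
e^\beta(1+m)^{n_0}\delta^{-3^d}.
$$

Require vacancy of all the flagged cells in the $e$ counted pairs. There are at most $2e$ of them. On this event, $w^0_{P\cup P',D}$ and the product measure differ only by normalizing factors, and the former is at least the latter. This gives the lower bound in (A1).

Finally, a single flagged cell has unnormalized mass between $\delta$ and $e^\beta(1+m)^{n_0}$, and its normalization is bounded above and below. □

### 4·3 *Simulation on one component*

For a component $S$ of $D$, let $\zeta(S)$ be the mass of $w_{N(S),D}$.

Let $k'$ be the $N(\mu,2\Sigma)$ density, and put $\omega=\exp\{-r^2/(32\sigma^2)\}$. We have

$$
k(z)/k'(z)\le2^{d/2}\exp\{-\|z-\mu\|^2/(4\sigma^2)\}
$$

and $\|\mu\|\le r/2$. Hence, for each constant $c'$ depending only on $d$,

$$
k(z)e^{c'\|z\|}\le c\,k'(z)\ \text{ for all }z,\qquad
k(z)e^{c'\|z\|}\le c\,\omega\,k'(z)\ \text{ for }\|z\|>r .
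\tag{12}
$$

A segment of length $s$ meets at most $d(s+2)$ cells, and $\delta$ will depend only on $d$. Put $\eta_j=1+cm$ if $y_j$ is in a crowded cell, and $\eta_j=cm\omega$ otherwise. By (12), we can choose $c$ so that

$$
m\,k(z)\,\delta^{-d(\|z\|+2)}\le\eta_jk'(z)
\tag{13}
$$

whenever the displacement $z$ makes the match of $y_j$ irregular. Define

$$
t_v=\sum_{j:\,y_j\in v}\log(1+\eta_j).
$$

**Lemma 6.** *Assumptions* (A2) *and* (A3) *hold. On success, the coin in* (A3) *also returns a sample from $w_{N(S),D}/\zeta(S)$.*

*Proof.* Turning the irregular matches of a state into ghosts gives a state without irregular matches. Restoring an irregular match multiplies the weight by $mk$, by factors at most $1$, and by at most $\delta^{-1}$ for each cell met by its segment. By (13), $w_{N(S),D}$ is dominated by the measure obtained from $w^0_{N(S),D}$ by allowing each ghost in $S$ either to remain, with weight $1$, or to be matched, with weight $\eta_jk'$. The mass therefore increases by a factor of at most $e^{t(S)}$. With Lemma 5, this proves (A2).

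Let $P$ lie in a cube of side $L$. By (A1), the mass of $w^0_{P,D}$ is bounded above and below, so a fixed absolute accuracy suffices to compute $\hat F_P$. There are boundedly many observations which can be matched. The number of missed points can be truncated at a fixed value, by comparison with a Poisson series. Each remaining integrand is built from bounded Lipschitz functions, indicators of balls and boxes, and boundedly many monotone functions of distances with values in $[0,1]$. Its Riemann sums converge uniformly in the data. Thus $\hat F_P$ can be computed at cost $C$.

We can also sample $w^0_{P,D}$ by rejection. Propose missed points from a Poisson process of intensity $\beta$, and propose the labels and matches independently. Each factor $q(\xi)$ is realised by simulating thinning and displacement. One attempt succeeds with probability $e^{F_P}/K_P$, for a known bounded number $K_P$, which we may take to exceed $e^{\hat F_P+2}$. This probability is bounded below. By Huber's theorem we can toss a coin of probability $e^{F_P-\hat F_P-2}\le e^{-1}$. Combining this coin with an independent accepted sample realises the subprobability measure $e^{-\hat F_P-2}w^0_{P,D}$ at mean cost $C$.

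Now put

$$
\hat\zeta(S)=\exp\Big\{\sum_{i:\,P_i\cap S\ne\emptyset}(\hat F_{P_i}+2)+b\chi(S)+t(S)\Big\}.
$$

Run the preceding experiment on each piece meeting $S$, and use the free law on the other pieces. Select each observation in $S$ independently with probability $\eta_j/(1+\eta_j)$, and give each selected observation a displacement drawn from $k'$. Fail unless every selected observation was a ghost and now has an irregular match in $A$.

By (11) and (13), the resulting subprobability measure dominates $w_{N(S),D}/\hat\zeta(S)$. The density ratio is explicit, because the factors $q$ cancel. A final rejection step therefore realises $w_{N(S),D}/\hat\zeta(S)$ exactly. By (4) and (5), its mass is at least

$$
e^{-3|S|-2b\chi(S)-t(S)}\ge e^{-4|S|-t(S)}.
$$

There are at most $n_0|S|+t(S)/\log2$ observations in $S$. The mean cost is thus at most $C\{|S|+t(S)\}^2$, which is within the bound of (A3). □

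### 4·4 *Sparseness of the flagged cells*

**Lemma 7.** *There is an $\varepsilon>0$, depending only on $d$, such that under* (1) *the constants $\delta$, $r$ and $n_0$ can be chosen so that* (A4) *holds with the $\theta$ and $\lambda$ of Section 3·5. Here $\delta$ depends only on $d$, and $\sigma\le r/2$.*

*Proof.* We generate the state, the data and the flags forwards from the prior. Realise the product $\phi_v$ by one coin for the cell, failing with probability $\delta$, and one coin for each ordered pair of regular matches.

Call an ordered pair of true points at distance $s$ *ambiguous* if its coin fails or if $H\{(s-4r)_+\}<r$. Consider the following sets of cells:

- $E_1$: cells whose own coin fails;
- $E_2$: cells containing a ghost;
- $E_3$: cells containing a thinned point;
- $E_4$: crowded cells;
- $E_5$: cells containing a true point within $2r$ of $\partial A$;
- $E_6$: cells met by a displacement segment of length greater than $r$;
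- $E_7$: cells containing the first point of an ambiguous pair.

Then $\mathcal D\subset N(E_1\cup\dots\cup E_7)$. In particular, a censored point gives rise to a cell of $E_5$ or $E_6$. An observation near $\partial A$ gives rise to a cell of $E_2$, $E_5$ or $E_6$. A pair with $h_{ij}<r$ involves a ghost, a long displacement or an ambiguous pair.

Suppose that each $E_i$ is $\delta$-sparse. Any $T$ has a subset $T'$ of at least $|T|/3^d$ cells whose neighbourhoods $N(\{v\})$ are disjoint. If $T\subset\mathcal D$, each of these neighbourhoods contains a cell of some $E_i$, and one index $i$ occurs at least $|T'|/7$ times. Hence

$$
\operatorname{pr}(T\subset\mathcal D)\le(7\cdot3^d\delta^{1/7})^{|T'|}.
$$

We fix $\delta$, depending only on $d$, so that this is at most $\theta^{|T|}$. It remains to make each $E_i$ $\delta$-sparse and to control $t$.

The sets $E_1$ and $E_2$ are $\delta$-sparse and $\alpha$-sparse respectively. If $n_v$ is the number of true points in $v$, successive conditioning gives $\mathbb E\prod_{v\in T}n_v\le\rho^{|T|}$. Thus $E_3$ is $(1-p)\rho$-sparse. We take $\varepsilon\le\delta$. By Poisson domination, $E_4$ is $\delta$-sparse for large $n_0$, and $E_5$ is $4d\beta r$-sparse.

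Given the state and the data, ordered pairs are ambiguous independently. A pair at distance $s$ is ambiguous with probability at most $\psi(s)$, where $\psi(s)=0$ for $s\ge1$ and

$$
H(s)\psi(s)\le H(s)-H\{(s-4r)_+\}+r .
$$

Since $H$ is monotone, $\int H(\|z\|)\psi(\|z\|)\,dz\le cr$. Ambiguous pairs starting in different cells of $T'$ are disjoint. The bound on product densities therefore gives

$$
\operatorname{pr}(T\subset E_7)\le(c\beta^2r)^{|T'|}.
$$

Take $r=c_0(1+\beta)^{-2}$, with $c_0$ small and depending only on $d$. Then $E_5$ and $E_7$ are $\delta$-sparse.

By (1), we have $\omega\le(2+\beta/\alpha)^{-c_0^2/(32\varepsilon^2)}$. Also $(1+\beta)(1+m)\le(2+\beta/\alpha)^2$. By decreasing $\varepsilon$ we can therefore ensure that $\sigma\le r/2$ and that

$$
(1+\beta)(1+m)\,\omega
\tag{14}
$$

is smaller than any prescribed constant depending only on $d$.

For $E_6$, put $a=1+\log(1/\delta)$. A segment with displacement $z$ meets a given cell only if its starting point lies in a set of volume at most $(1+\|z\|)^d$. Apply Markov's inequality and the Poisson exponential formula to the number of incidences between long segments and cells of $T$. This gives

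$$
\operatorname{pr}(T\subset E_6)\le
\exp\Big\{-a|T|+\beta|T|\int_{\|z\|>r}(1+\|z\|)^de^{ad(\|z\|+2)}k(z)\,dz\Big\}.
$$

By (12), the integral is at most $c\omega$. When (14) is small, the bound is at most $\delta^{|T|}$.

Finally, $t_v$ is an increasing function of the number of observations in $v$. We may therefore replace these numbers by independent Poisson variables $n$ of mean $\beta+\alpha$. For one cell we then have

$$
\mathbb E\,e^{\lambda t_v}\le\mathbb E(1+cm\omega)^{\lambda n}
+\mathbb E\{(2+cm)^{\lambda n}\,\mathbb I_{[n>n_0]}\}.
$$

The first term is at most $3/2$ when (14) is small. The second is at most $1/2$ for large $n_0$. □

### 4·5 *The perfect simulation algorithm*

The algorithm computes $B$ and the $t_v$, and samples the flagged set $D$ by the method of Section 3. On each component of $D$ it repeats the experiment of Lemma 6 until it succeeds. Outside $N(D)$ it uses the free law. It then discards the flags. The Appendix gives a summary in pseudo-code.

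**Theorem 1.** *For every $d\ge1$ there is an $\varepsilon>0$ with the following property. Let the window, the prior and the degradation be as in Section 2, with any activity $\beta>0$ and any nondecreasing interaction function of range at most $1/2$. Suppose that* (1) *holds.*

1. *For every finite data set $y$, the algorithm stops almost surely and returns an exact sample of the true pattern and the matching from the posterior* (2).
2. *If $Y$ is generated by the model, the running time, averaged over $Y$ and the randomness of the algorithm, is at most $C|A|$. The constant $C$ depends on the model parameters but not on $A$.*

*Proof.* By Lemmas 5 and 6, assumptions (A1)–(A3) hold for every $y$. Proposition 1 therefore gives an exact sample of the flagged set. By the same lemmas, the last stage samples the state from its conditional law given the flags. The output has joint law proportional to (10), and its marginal law is the posterior.

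The computation of $B$ compares only observations in equal or adjacent cells, and so has mean cost $C|V|$. Lemma 7 supplies (A4), so the flagged set is sampled at mean cost $C|V|$. On a component $S$, the last stage has mean cost at most $Ce^{5|S|+2t(S)}$. The sampled set and the data have the same joint law as $(\mathcal D,Y)$, so (9) bounds the total by $C|V|$. □

## 5. Further results and discussion

### 5·1 *Lattice fields*

On a lattice there are no displacements, and the threshold is entirely independent of the prior.

Let $V\subset\mathbb Z^d$ be finite, and let $X=(X_v)$ take values in a finite alphabet with at least two letters. Suppose that its law is proportional to $\exp\{\sum_I\varphi_I(x_I)\}$, where $I$ ranges over the subsets of $V$ of supremum diameter at most $1$, and $|\varphi_I|\le J$. The potentials may be inhomogeneous and of either sign. The $Y_v$ are obtained independently from the $X_v$ through a transition matrix $Q$ with positive entries.

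**Theorem 2.** *There is an $\varepsilon>0$, depending only on $d$ and not on $J$ or the alphabet, with the following property. If every diagonal entry of $Q$ is at least $1-\varepsilon$, then the law of $X$ given $Y=y$ can be sampled exactly for every $y$. For data from the model, the mean cost is at most $C|V|$, where $C$ depends only on $d$, $J$ and $Q$.*

*Proof.* The set $\mathcal D=\{v:X_v\ne Y_v\}$ is $\varepsilon$-sparse. Take $B=\emptyset$ and $t_v=0$, and put

$$
e^{F_P(D)}=\sum_{x_P}\exp\Big[\sum_{I\subset P}\{\varphi_I(x_I)-\varphi_I(y_I)\}\Big]
\prod_{v\in P}\frac{Q(x_v,y_v)}{Q(y_v,y_v)},
$$

where the sum is over the configurations on $P$ which differ from $y$ exactly on $D\cap P$.

A set $I\subset P\cup P'$ which meets both $P$ and $P'$ contributes only if it meets $D$. It then contains a pair counted by $e_D(P,P')$. Each pair lies in boundedly many such sets, so (A1) and the analogue of (11) hold for some $b$. Assumption (A2) holds with $\zeta(S)=e^{F_{N(S)}(D)}$.

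For (A3), evaluate and sample the pieces exactly by enumeration. Put $\hat\zeta(S)=\exp\{\sum_iF_{P_i}(D)+b\chi(S)\}$, and restore the interactions between pieces by one rejection step. Its success probability is at least $e^{-2b\chi(S)}$. With $\varepsilon=\theta$, Proposition 1 and (9) complete the proof as in Theorem 1. □

### 5·2 *Posterior correlations*

The augmentation also shows that posterior correlations decay, on average, at a rate which does not depend on the prior. We use the exchange argument of van den Berg (1993).

**Proposition 2.** *Under the assumptions of Theorem 1, let $f$ and $g$ be functions of the true points in the cells $u$ and $v$ respectively, with $|f|,|g|\le1$. For data from the model,*

$$
\mathbb E\,|\operatorname{cov}(f,g\mid Y)|\le2e^{2-\|u-v\|_\infty}.
$$

*Proof.* Take two conditionally independent augmented states, with flagged sets $\mathcal D$ and $\mathcal D'$. Let $S$ be the component of $\mathcal D\cup\mathcal D'\cup\{u,v\}$ containing $u$. If $v\notin S$, exchange the flags and variables attached to $N(S)$ between the two states. By Lemma 5 this preserves their joint law. It interchanges the two values of $f$ and leaves those of $g$ unchanged. Hence

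$$
|\operatorname{cov}(f,g\mid Y)|\le2\operatorname{pr}(v\in S\mid Y).
$$

The set $\mathcal D\cup\mathcal D'$ is $2\theta^{1/2}$-sparse. If $u\ne v$, a self-avoiding chain of links from $u$ to $v$ has at least $n=\lceil\|u-v\|_\infty/2\rceil-1$ interior cells. Thus $\operatorname{pr}(v\in S)\le(2\Delta\theta^{1/2})^n\le e^{-2n}$. □

### 5·3 *Discussion*

Below the threshold, the slowness that Lund & Thönnes (2000) observed for strongly repulsive priors reflects no worse than linear growth in the difficulty of the posterior. The strength of the interaction determines the scale $L$ on which the certificate is computed, and hence the constant $C$. It enters the tolerated rates of missed and ghost points only through the point density $\rho$.

The result has limits. The proof gives a very small $\varepsilon$ and a very large $C$, so the algorithm is not a practical procedure as it stands. In particular, we do not claim to cover the spruce data of Lund & Thönnes, and their logistic interaction function would have to be truncated to a finite range. Exactness holds for all data, but the time bound is an average under a correctly specified model.

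The bound on $\sigma$ in (1) depends on $\beta$. At high activity many pairs may lie close to the interaction distance, and a small displacement can then decide whether they interact. We do not know whether, for hard discs, this bound can be replaced by an absolute constant.

## Appendix: Pseudo-code for the algorithm

```
Posterior(y):
    compute B and t
    D* <- V
    while some move satisfies (6): make that move
    list the heavy sets and compute M
    W <- V;  D <- D*
    while W is not empty
        v <- first cell of W
        Gamma <- Draw({v}, W, {v})
        G <- union of the patterns returned with Gamma
        D <- (D \ Gamma) union G
        remove v, Gamma and the cells linked to Gamma from W
    for each component S of D
        repeat the experiment of Lemma 6 until it succeeds
    sample the free law outside N(D)
    return the true points and the matching
```
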